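\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\program}[1]{\mathtt{#1}}
\newcommand{\pp}{\program{p}}
\newcommand{\qq}{\program{q}}
\newcommand{\rr}{\program{r}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\form}{\mathsf{f}}
\newcommand{\otto}{\leftrightarrow}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\tm}{\mathfrak{m}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\mk}{\mathsf{mark}}

\begin{document}
\title{All or Nothing: Approximating Confidence Bounds in PEDAL under Unconditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{All or Nothing}
\institute{}
\maketitle

\begin{abstract}
Logan's logic PEDAL turns credences about the parts of a program into a best possible confidence bound for the whole. I ask what happens to this bound when the agent also accepts a fixed finite set of unconditional independence statements about the atomic programs. There are only two possibilities, and a graph-theoretic criterion tells them apart. In the first, which includes mutual independence, the bound is an algebraic number that can be computed exactly. In the second, which includes pairwise independence of three programs, it cannot be approximated: for each $\eta>0$ there is a fixed, consistent list of credences relative to which no algorithm distinguishes specifications with bound $0$ from specifications with bound at least $1-\eta$. These bounds are taken over PEDAL's finitely supported models. Allowing continuous priors changes nothing in the first case, but in the second it can lower a bound from at least $1-\eta$ to $0$. The negative results rest on the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests.
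\end{abstract}

\section{Introduction}

We begin with the vocabulary of PEDAL, the logic introduced by Logan in \cite{logan}. Its \emph{ground formulas} are those of PDL$^\Box$, which is propositional dynamic logic \cite{hkt} with an extra S5 modal $\Box$. They are evaluated using a set $S$ of states, a valuation $v_\form$ of the atomic formulas, an equivalence relation $R_\Box$ that interprets $\Box$, and a \emph{program valuation} $v$ that assigns a relation $v(\pp)\subseteq R_\Box$ to each atomic program. The language $\LL_1$ consists of the Boolean combinations of expressions $\Pr(\gamma)\geq q$, with $\gamma$ ground and $q\in[0,1]$ rational.

A PEDAL-model fixes $S$, $v_\form$ and $R_\Box$ and leaves $v$ uncertain. In \cite{logan}, weights are given to finitely many finite cells of valuations and spread evenly within each cell. The distributions that arise in this way are exactly the finitely supported ones. So we take a \emph{model} to be a tuple $M=\langle S,v_\form,R_\Box,\mu\rangle$ in which $\mu$ is a finitely supported probability distribution on program valuations. We write $\mu(s,\gamma)$ for the probability that $\gamma$ is true at $s$, and put $M,s\vDash\Pr(\gamma)\geq q$ iff $\mu(s,\gamma)\geq q$.

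In a model, each atomic program $\pp$ is a random variable, namely $v\mapsto v(\pp)$. An \emph{independence statement} is an expression $P_1\ind P_2$, where $P_1$ and $P_2$ are disjoint, nonempty, finite sets of atomic programs. It holds when the tuple of programs in $P_1$ is independent of the tuple of programs in $P_2$. A \emph{pattern} is a finite set $\Sigma$ of independence statements, and a \emph{$\Sigma$-model} is a model in which they all hold. Given premises $\varphi\in\LL_1$ that are satisfiable in a $\Sigma$-model, the \emph{best bound} for a ground formula $\gamma$ is
\[
\lb_\Sigma(\gamma\mid\varphi)=\inf\{\mu(s,\gamma): M\text{ is a $\Sigma$-model and }M,s\vDash\varphi\}.
\]

\section{A Motivating Example}

Logan's agent Anne has credence at least $0.6$ in each of $\Box(A\to[\pp]B)$ and $\Box(C\to[\qq]D)$, where we take $A,B,C,D$ to be atomic. She wants to know what confidence this warrants in $\Box[(?A;\pp)\cup(?C;\qq)](B\lor D)$. Logan's answer is $0.2$, and he ends by observing that any higher figure needs some further justification.

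There is an obvious justification for her to offer. Perhaps $\pp$ and $\qq$ were written by unrelated teams, so that learning how one behaves would tell her nothing about the other. Treating separately developed programs as independent random variables is a familiar idea in software reliability \cite{eckhardt}. With $\pp\ind\qq$, her two premises concern independent events and the best bound rises to $0.36$.

Now give Anne a third program, and let her judge each two of the three to be independent. Can she still work out her best bounds? If she cannot work them out exactly, can she estimate them? The second question is the one that matters in practice. It also bears on two of the routes to an implementable PEDAL that are proposed in \cite{logan}: allowing only finitely many probability values, and bounding the number of states. Both restrict the models, and we would like to know how far this can move the answers.

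\textbf{What I show is that, for every fixed pattern, either Anne's best bounds can be computed exactly, or no algorithm estimates them with a better worst-case error than the one that always answers $1/2$.}

Section~\ref{sec:ind} divides the patterns into \emph{tame} and \emph{wild} ones. Mutual independence is tame, and pairwise independence of three programs is wild. The results are these.
\begin{itemize}
\item For tame patterns, best bounds are computable algebraic numbers, and admitting continuous priors does not change them (Theorem~\ref{thm:tame}).
\item For each wild pattern and each $\eta>0$ there are fixed, satisfiable premises relative to which telling a best bound of $0$ from one of at least $1-\eta$ would solve the halting problem (Theorem~\ref{thm:wild}). This is the main result.
\item Relative to the same premises, some formula has probability at least $1-\eta$ under every finitely supported prior that obeys the pattern, but probability $0$ under a continuous prior that obeys it (Theorem~\ref{thm:cont}).
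\end{itemize}

The problem differs from its classical relatives in what is declared independent. Best bounds for Boolean combinations of events are given by linear programs \cite{hailperin}, and remain so for pairwise independent events of given probabilities \cite{ramachandra}. More generally, independence among events, or among variables with a fixed number of values, is a matter of real algebra \cite{boege,ibeling}. Anne's judgments are about whole transition relations on a state space of unknown size. For variables of unbounded range, implication between conditional independence statements is undecidable \cite{kuhne,li}. There the statements are part of the input and there is no numerical gap. Independence of concepts also makes some probabilistic description logics undecidable \cite{lutz}, but those logics put probabilities inside modals, which $\LL_1$ does not.

The positive result uses the Carath\'eodory argument of Rosset, Gisin and Wolfe \cite{rosset}. The negative results take their source of hardness from the refutation of the Aldous--Lyons conjecture \cite{bclv,bcv}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{ji}. That work supplies a small gap, depending on the instance, for a problem about permutations. Our task is to widen the gap to nearly all of $[0,1]$ while keeping the premises fixed, and to carry it through every wild pattern.

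\section{Reasoning About Independence}\label{sec:ind}

Let $\Sigma$ be a pattern and $V$ a finite set of programs containing those in $\Sigma$. A statement $P_1\ind P_2$ \emph{splits} $U\subseteq V$ when $U\subseteq P_1\cup P_2$ and $U$ meets both $P_1$ and $P_2$. A nonempty set is \emph{tied} when no statement of $\Sigma$ splits it. (This way of describing a pattern goes back to \cite{geiger,matus}.) Let $G$ be the graph on $V$ whose edges are the tied pairs. No edge joins the two sides of a statement of $\Sigma$. We call a set \emph{connected} when it induces a connected subgraph of $G$.

\begin{definition}
$\Sigma$ is \emph{tame} if every tied set is connected and no four vertices of $G$ induce a path or a cycle. Otherwise $\Sigma$ is \emph{wild}.
\end{definition}

A program that $\Sigma$ does not mention is adjacent to all the others, so the choice of $V$ makes no difference. The empty pattern, any single statement, and mutual independence are tame. Pairwise independence of three programs is wild, since the triple is tied but has no edges. The pattern $\{\pp\ind\qq,\ \rr\ind\qq'\}$ is wild too, since its graph is a four-cycle. The same two forbidden subgraphs appear in Pearl and Wermuth's study of when marginal independences have a causal explanation \cite{pearl}.

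\begin{lemma}\label{lem:components}
If every tied subset of $U$ is connected, then for any random variables satisfying $\Sigma$, the connected components of $U$ are mutually independent.
\end{lemma}
\begin{proof}
By induction on $|U|$. There is nothing to prove if $U$ is connected. Otherwise some statement $P_1\ind P_2$ of $\Sigma$ splits $U$. Then $U\cap P_1$ and $U\cap P_2$ are independent, and each is a union of components of $U$. Apply the inductive hypothesis to both.\qed
\end{proof}

\subsection{Tame Patterns}

It will be convenient to treat a wider class of models at the same time. A \emph{continuous $\Sigma$-model} has $S$, $v_\form$ and $R_\Box$ as before. Each atomic program has a standard Borel space of \emph{versions}, and each version denotes a subrelation of $R_\Box$. The versions are chosen according to a Borel probability measure under which they satisfy $\Sigma$. We require the truth of each $\gamma$ at each state to be measurable for the completed joint law of the programs in $\gamma$. Ordinary $\Sigma$-models are special cases.

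\begin{lemma}\label{lem:normal}
If $\Sigma$ is tame, one can compute sets $D(\pp)\subseteq V$, for $\pp\in V$, such that
\begin{enumerate}[(i)]
\item $D(\pp)\cap D(\qq)=\emptyset$ whenever $\pp$ and $\qq$ are distinct and not adjacent;
\item every $V$-indexed family of standard Borel random variables satisfying $\Sigma$ has the same law as one in which the member at $\pp$ is a Borel function of $(\xi_\qq)_{\qq\in D(\pp)}$, where the $\xi_\qq$ are independent and uniform on $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove this for each $U\subseteq V$ in place of $V$, by induction on $|U|$. The empty case is trivial. If $U$ is disconnected, treat its components separately and use Lemma~\ref{lem:components}.

If $U$ is connected, then some $u\in U$ is adjacent to all the rest \cite{wolk}. Indeed, let $u$ have the largest degree in $U$, and suppose there is a path $u,x,y$ in $U$ with $y$ at distance two from $u$. Comparing degrees, $u$ has a neighbor $z\neq x$ that is not adjacent to $x$. But then $z,u,x,y$ induce a path or a cycle. Now apply the inductive hypothesis to $U\setminus\{u\}$ and put $D(u)=U$. The variable at $u$ can be generated from the others and a fresh uniform variable \cite[Theorem 6.10]{kallenberg}.\qed
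\end{proof}

\begin{theorem}\label{thm:tame}
Let $\Sigma$ be tame. Given $\varphi$ and $\gamma$, one can decide whether $\varphi$ is satisfiable in a $\Sigma$-model and, if it is, compute $\lb_\Sigma(\gamma\mid\varphi)$ as a real algebraic number. Admitting continuous $\Sigma$-models changes neither answer.
\end{theorem}
\begin{proof}
Let $\gamma_1,\dots,\gamma_k$ list $\gamma$ and the ground formulas in $\varphi$, and let $V$ include their programs. We determine the possible vectors $(\mu(s,\gamma_i))_{i\leq k}$.

Take a continuous $\Sigma$-model and represent it as in Lemma~\ref{lem:normal}. Its vector at $s$ is $\EE\,t(\xi)$, where $t(\xi)\in\{0,1\}^k$ records which $\gamma_i$ are true at $s$. By Fubini's theorem, this is the mean over $\xi_\pp$ of a vector in $[0,1]^k$. The mean of a bounded random vector lies in the convex hull of its values, even after a null set is discarded. By Carath\'eodory's theorem it is a convex combination of $k+1$ of them. So, one program at a time, we can replace the $\xi_\pp$ by independent variables with $k+1$ values each, without changing the vector. It then has the form
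\begin{equation}\label{eq:multi}
\sum_{u\in\{0,\dots,k\}^V} t(u)\prod_{\pp\in V}x_{\pp}(u_\pp),
\end{equation}
where $t$ is now a finite table and each $x_\pp$ is a probability vector.

Let $\gamma_i^u$ result from $\gamma_i$ by replacing each $\pp$ with a fresh program indexed by $\pp$ and $u|_{D(\pp)}$. Call a table $t$ \emph{realizable} if there is a state of a PDL$^\Box$-model at which every $\gamma^u_i$ has truth value $t(u)_i$. The table obtained above is realizable. Conversely, a realizable table and any probability vectors $x_\pp$ give an ordinary model with vector (\ref{eq:multi}). It is a $\Sigma$-model by Lemma~\ref{lem:normal}(i).

Realizability is decidable. For we can read $\Box$ as $[\pi^*]$, where $\pi$ is the union of the programs involved, one fresh program, and all their converses, and PDL with converse is decidable \cite{hkt}. So the possible vectors are the same for both kinds of model, and they form a semialgebraic set for which we can compute a definition over $\mathbb{Q}$. Quantifier elimination for the real field finishes the proof.\qed
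\end{proof}

\subsection{The Three Wild Shapes}

\begin{lemma}\label{lem:shapes}
Every wild pattern contains one of the following.
\begin{description}
\item[Fork] A tied set $U$, partitioned into nonempty sets $P$, $Q$ and $\{\rr\}$ with $P$ connected, such that $\Sigma$ implies $P\ind Q$ and $\rr\ind Q$.
\item[Square] Four programs whose only nonadjacent pairs are $\{\pp,\qq\}$ and $\{\rr,\qq'\}$, such that $\Sigma$ implies $\pp\ind\qq$ and $\rr\ind\qq'$.
\item[Path] An induced path $\pp',\pp,\rr,\qq$ such that $\Sigma$ implies $\{\pp',\pp\}\ind\qq$ and $\pp'\ind\{\rr,\qq\}$.
\end{description}
\end{lemma}
\begin{proof}
If every tied set is connected, then four vertices induce a cycle or a path, and Lemma~\ref{lem:components} gives the independences. Otherwise let $U$ be a minimal tied set that is not connected. Then $|U|\geq3$. If $U$ contains no edge, take distinct $\pp,\rr\in U$ and let $P=\{\pp\}$. If it contains an edge, take a component with at least two vertices, let $\rr$ be a leaf of a spanning tree of it, and let $P$ be the rest of that component. Either way, let $Q$ be what remains of $U$. Then $Q$ is nonempty, and no edge joins it to $P\cup\{\rr\}$. By minimality, Lemma~\ref{lem:components} applies to $P\cup Q$ and to $\{\rr\}\cup Q$.\qed
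\end{proof}

\section{Wild Patterns Part 1: Permutations}

An \emph{action} of a finite set of generators on a nonempty set $\Gamma$ assigns a permutation of $\Gamma$ to each generator. A \emph{letter} is a generator or its inverse, and a \emph{word} is a string of letters. A \emph{test} $\tau(x)$ is a Boolean combination of equations $w(x)=x$, where the $w$ are words. Here is the one deep result that we use.\medskip

\noindent\textbf{Fact} (Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv})\textbf{:} From a Turing machine $\tm$ one can compute a test $\tau_\tm$ and a rational $\lambda_\tm\in(0,1]$ such that
\begin{enumerate}[(a)]
\item if $\tm$ halts, there are finite actions in which the fraction of points satisfying $\tau_\tm$ is arbitrarily close to $1$;
\item if $\tm$ does not halt, then in every finite action $\tau_\tm$ fails on a fraction at least $\lambda_\tm$ of the points;
\item for some $\tm$ that does not halt, there is a measure-preserving Borel action on a standard probability space in which $\tau_\tm$ holds almost everywhere.
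\end{enumerate}

The authors use different terminology. Theorems 7.3 and 7.4 of \cite{bclv}, the latter proved in \cite{bcv}, give a `subgroup test' whose sofic value is $1$ if $\tm$ halts and at most $1-\lambda_\tm$ otherwise. A subgroup test is a distribution on finitely many tests in our sense. Letting $\tau_\tm$ be the conjunction of those of positive weight gives (a) and (b). Part (c) is how the Aldous--Lyons conjecture is refuted. The ergodic value is at least the sofic value and is computably approximable from above \cite[Theorem 1.10]{bclv}. So the machines with ergodic value below $1$ form a recursively enumerable set of nonhalting machines, which must omit one. For that machine, the value $1$ is attained by an invariant random subgroup. Every such subgroup is the stabilizer of a random point in a measure-preserving action \cite{agv}.

In what follows, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $\ell^2$ norm and inner product for counting measure. Subscripts on $\EE$ indicate uniform averages. For a finitely supported function $\nu$ and a map $f$, we write $f\nu$ for the pushforward $y\mapsto\sum_{f(x)=y}\nu(x)$. For $\nu\geq0$ we write $|\nu|$ for its total mass. Given an action on $\Gamma$, let $\Gamma_t$ be the set of points $y$ such that $\tau_\tm$ holds at $u(y)$ for all words $u$ of length at most $t$.

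The first step is a version of Cheeger's inequality.

\begin{lemma}\label{lem:walk}
From $\tm$ and a rational $\delta>0$ one can compute a number $t$ and a finite family $W$ of words of length at most $t$, with repetitions allowed and $|W|$ a perfect square, with the following property. If $\tm$ does not halt, then in every finite action, every real function $\psi$ supported on $\Gamma_t$ satisfies $\|\EE_{w\in W}\,w\psi\|\leq\frac{\delta}{3}\|\psi\|$.
\end{lemma}
\begin{proof}
Let there be $m\geq1$ generators, let $\ell\geq1$ bound the lengths of the words in $\tau_\tm$, and put $\varepsilon=\lambda_\tm/(\ell(2m+1)^\ell)$. Suppose that $\tm$ does not halt, and fix a finite action.

Let $B\subseteq\Gamma_0$ be nonempty. Restrict each generator $g$ to $B\cap g^{-1}B$ and extend the result to a permutation of $B$. If $x\in B$ is kept inside $B$ by every word of length at most $\ell$, then $x$ still satisfies $\tau_\tm$ in this new action. So by (b), at least $\lambda_\tm|B|$ points of $B$ are sent out of $B$ by some such word $u$. There are at most $(2m+1)^\ell$ such words, and for each of them $|uB\setminus B|\leq\ell\max_g|gB\setminus B|$. Hence $\sum_g|gB\mathbin{\triangle}B|\geq2\varepsilon|B|$.

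Let $\psi$ be supported on $\Gamma_0$. Integrating over the level sets of $\psi^2$ and then using Cauchy--Schwarz gives
\[
2\varepsilon\|\psi\|^2\leq\sum_g\|(g\psi)^2-\psi^2\|_1\leq2\|\psi\|\sum_g\|g\psi-\psi\|.
\]
So $\sum_g\|g\psi-\psi\|^2\geq\varepsilon^2\|\psi\|^2/m$.

Make a list of $4m$ entries containing each letter once and the empty word $2m$ times. Let $\mathsf{A}$ be the average of the corresponding operators. It is positive semidefinite, and for $\psi$ supported on $\Gamma_0$,
\[
\|\psi\|^2-\langle\psi,\mathsf{A}\psi\rangle=\frac1{4m}\sum_g\|g\psi-\psi\|^2\geq\frac{\varepsilon^2}{4m^2}\|\psi\|^2 .
\]
So the compression of $\mathsf{A}$ to $\ell^2(\Gamma_0)$ has norm at most $1-\varepsilon^2/4m^2$. If $\psi$ is supported on $\Gamma_t$, then $\psi,\mathsf{A}\psi,\dots,\mathsf{A}^t\psi$ are all supported on $\Gamma_0$. Thus $\|\mathsf{A}^t\psi\|\leq(1-\varepsilon^2/4m^2)^t\|\psi\|$. Choose an even $t$ that makes this factor at most $\delta/3$, and let $W$ consist of the $(4m)^t$ sequences of $t$ entries from the list.\qed
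\end{proof}

The size of $W$ depends on $\tm$. To get fixed premises we need a family whose size depends only on $\delta$, and the zig-zag product of \cite{rvw} provides one. We must also allow for functions that are not permutations. An \emph{algebra} is a set together with finitely many unary functions on it. A \emph{condition} $\theta(x)$ is a Boolean combination of equations between terms in the variable $x$.

\begin{lemma}\label{lem:amplify}
For each rational $\delta>0$ there is a finite set $I$, of size a power of two, and a computable map from machines $\tm$ to conditions $\theta_\tm$ whose function symbols include $f_i$ for $i\in I$, such that the following hold.
\begin{enumerate}[(a)]
\item If $\tm$ halts, there are algebras on sets $2^K$, with $K$ finite and nonempty, in which the $f_i$ are permutations and the fraction of points satisfying $\theta_\tm$ is arbitrarily close to $1$.
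\item If $\tm$ does not halt, then in every algebra, every finitely supported $\nu\geq0$ concentrated on points satisfying $\theta_\tm$ has $\|\EE_i\sqrt{f_i\nu}\,\|\leq\delta\sqrt{|\nu|}$.
\item For some $\tm$ that does not halt, there is an algebra of Borel functions on $2^\NN$ in which the $f_i$ preserve the fair-coin measure and $\theta_\tm$ holds almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t$ and $W$ from Lemma~\ref{lem:walk}. Every finite set of square size carries eight explicit permutations whose average has norm at most $5\sqrt2/8$ on functions of mean zero. These are the Margulis--Gabber--Galil expanders \cite[Theorem 8.2]{hlw}. Fix $r$ with $(5\sqrt2/8)^r\leq\delta/3$, and let $h_1,\dots,h_{8^r}$ be the $r$-fold products of these permutations of $W$. Put $I=\{1,\dots,8^r\}^2$, which depends only on $\delta$. Given an action on $\Gamma$ and $i=(i_1,i_2)\in I$, define a permutation of $\Gamma\times W$ by
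\[
\hat f_i(y,w)=\big(w'(y),\,h_{i_2}(w')\big),\qquad\text{where }w'=h_{i_1}(w).
\]

Suppose $\Gamma$ is finite. On $\ell^2(\Gamma\times W)$, let $\mathsf{H}$ be the average of the $h$'s acting on the second coordinate, let $\mathsf{U}$ average over that coordinate, and let $\mathsf{R}$ be induced by $(y,w)\mapsto(w(y),w)$. Then $\EE_i\hat f_i=\mathsf{HRH}$ and $\|\mathsf{H}-\mathsf{U}\|\leq\delta/3$, so $\|\mathsf{HRH}-\mathsf{URU}\|\leq2\delta/3$. The operator $\mathsf{URU}$ averages over the second coordinate and applies $\EE_w\,w$ in the first. So if $\tm$ does not halt, Lemma~\ref{lem:walk} gives
\begin{equation}\label{eq:zigzag}
\|\EE_i\hat f_i\psi\|\leq\delta\|\psi\|\qquad\text{for $\psi$ supported on }\Gamma_t\times W.
\end{equation}

Our function symbols are the $f_i$, one symbol for each letter, a symbol $\base$, and a symbol $\mk_w$ for each $w\in W$. Say that $x$ has \emph{color} $w$ if $w$ is the only member of $W$ with $\mk_w(x)=x$. The condition $\theta_\tm(x)$ says that
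\begin{enumerate}[(i)]
\item $g^{-1}gu(\base(x))=u(\base(x))$ for all letters $g$ and words $u$ of length at most $t+\ell$, where $\ell$ is as in the previous proof;
\item $\tau_\tm(u(\base(x)))$ for all words $u$ of length at most $t$;
\item $x$ has a color $w$, and for each $i\in I$, writing $w'=h_{i_1}(w)$, the point $f_i(x)$ has color $h_{i_2}(w')$ and $\base(f_i(x))=w'(\base(x))$.
\end{enumerate}

Any action on $\Gamma$ gives an algebra on $\Gamma\times W$. Letters act on the first coordinate, $f_i=\hat f_i$, $\mk_w$ sets the second coordinate to $w$, and $\base=\mk_{w_0}$ for a fixed $w_0$. In this algebra $\theta_\tm$ holds on $\Gamma_t\times W$. Part (a) of the Fact and a union bound make $|\Gamma_t|/|\Gamma|$ as close to $1$ as we like. To get (a), fill a large set $2^K$ with as many disjoint copies of the algebra as fit, and let every function fix the leftover points. To get (c), start from part (c) of the Fact and take the product with $[0,1]$, on which all functions act trivially. The result is an atomless standard probability space, and so is Borel isomorphic to $2^\NN$ with the fair-coin measure \cite[17.41]{kechris}.

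For (b), take any algebra and any such $\nu\neq0$. Let $\Gamma$ be the finite set of points $u(\base(x))$ with $\nu(x)>0$ and $u$ of length at most $t+\ell$. For each generator $g$, the pairs $(y,y')\in\Gamma^2$ with $g(y)=y'$ and $g^{-1}(y')=y$ form a partial injection. Extend it to a permutation of $\Gamma$. If $\nu(x)>0$, then by (i) words of length at most $t+\ell$ act on $\base(x)$ just as they do in the algebra. So by (ii), $\base(x)\in\Gamma_t$.

Let $\sigma$ send a point to the pair of its base and its color. By (iii), $\sigma$ is defined on the supports of $\nu$ and the $f_i\nu$, and $\sigma f_i\nu=\hat f_i\sigma\nu$. Cauchy--Schwarz on each fiber of $\sigma$ gives $\langle\sqrt{f_i\nu},\sqrt{f_{i'}\nu}\rangle\leq\langle\sqrt{\sigma f_i\nu},\sqrt{\sigma f_{i'}\nu}\rangle$. Averaging over $i,i'$ and using (\ref{eq:zigzag}),
\[
\|\EE_i\sqrt{f_i\nu}\,\|^2\leq\|\EE_i\hat f_i\sqrt{\sigma\nu}\,\|^2\leq\delta^2|\nu|,
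\]
as required.\qed
\end{proof}

\section{Wild Patterns Part 2: Programs}

Fix a wild pattern $\Sigma$, one of the shapes that Lemma~\ref{lem:shapes} finds in it, and a rational $\eta\in(0,1)$. Choose an integer $n\geq3/\eta$ and apply Lemma~\ref{lem:amplify} with $\delta=1/n^2$. Put $d=|I|$, and let $J$ be a set whose size is a power of two and at least $dn^2$. Let $F$ be the set of functions from $J$ to $I$. We identify each of $I$, $J$ and $F$ with the set of all bit strings of a suitable length. We write $+$ both for bitwise addition and for symmetric difference.

The plan is as follows. Some programs will store a random point $L$ of an algebra together with its images $f_i(L)$. If $\tm$ halts, $L$ can nearly always satisfy $\theta_\tm$ while the images all have the same law. If $\tm$ does not halt, satisfying $\theta_\tm$ makes their laws nearly disjoint on average. So we ask another program to report a randomly selected image, and use independence to keep the report from revealing the selection. Comparing laws by selection is an idea from team semantics \cite{galliani,hannula}. We need a version that works even when the report is correct only rarely. In a fork, the report may also have to be independent of the point it is about, which we arrange by adding a one-time pad.

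\subsection{Formulas}

Consider a model and a state $s$, and let $C$ be the $R_\Box$-class of $s$. A \emph{register held by} a set $R$ of programs is the exclusive disjunction $\bigoplus_{\pp\in R}\langle\pp\rangle e$, where $e$ is an atomic formula reserved for that register. The value of a \emph{bit register} is its truth value at $s$. The value of a \emph{set register} is the set of states in $C$ at which it is true. In either case the value is a function of the programs in $R$. We use registers for three items:
\[
X=\big(a,\,L,\,(L_i)_{i\in I}\big),\qquad Y=(j,\,c,\,N),\qquad Z=(b,\,O).
\]
Here $a,b,c\in F$ and $j\in J$ are strings of bit registers, while $L$, $L_i$, $N$ and $O$ are set registers. In a square there is a fourth item $Y'$, of the same form as $Y$. The holders are as follows. In a fork, $\qq$ will denote a fixed member of $Q$.
\begin{center}
\setlength{\tabcolsep}{9pt}
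\begin{tabular}{l|ccccc}
 & $a$ & $L,L_i$ & $Y$ & $Z$ & $Y'$\\\hline
Fork & $P$ & $P$ & $Q$ & $\rr$ & \\
Square & $\pp$ & $\pp$ & $\qq$ & $\rr$ & $\qq'$\\
Path & $\pp'$ & $\pp$ & $\qq$ & $\rr$ &
\end{tabular}
\end{center}

Next we make $\qq$ interpret the function symbols. Take fresh atomic formulas $e_+$ and $e_g$, for each function symbol $g$, and put
\[
g[\rho]\;:=\;\langle\qq\rangle\big(e_g\land[\qq](e_+\otto\langle\qq\rangle\rho)\big).
\]
Since $v(\qq)\subseteq R_\Box$, the extension of $g[\rho]$ in $C$ depends only on $v(\qq)$ and the extension of $\rho$ in $C$. So $v(\qq)$ determines an algebra $T$ on $2^C$. Terms are expressed by nesting this construction, sums by $\oplus$, and equality of two sets by $\Box(\rho\otto\rho')$. Any condition on finitely many bits is a Boolean combination of bit registers. Thus there are ground formulas that say the following at $s$:
\begin{align*}
\chi_1:&\quad \text{in $T$, $\theta_\tm(L)$ holds and $L_i=f_i(L)$ for all $i\in I$;}\\
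\chi_2:&\quad
\begin{cases}
Z=(a+c,\ L_{a(j)}+N)&\text{in a fork or a square,}\\
O=L_{a(j)}&\text{in a path.}
\end{cases}
\end{align*}
Let $\gamma_\tm=\neg(\chi_1\land\chi_2)$. Let $\varphi$ be the conjunction, over all $\alpha,\kappa\in F$ and $\iota\in J$, of
\[
\Pr(a=\alpha\land j=\iota\land c=\kappa)\geq\frac{1}{|F|^2|J|},
\]
together with $\Pr(Y=Y')\geq1$ in a square. So $\varphi$ says that $(a,j,c)$ is uniformly distributed and, in a square, that the two copies of $Y$ agree. It does not depend on $\tm$.

\subsection{Models}

\begin{lemma}\label{lem:models}
Let $K$ be finite and nonempty, and take an algebra on $2^K$ in which the $f_i$ are permutations. There is a finite $\Sigma$-model with a state $s$ at which $\varphi$ holds and $\mu(s,\chi_1\land\chi_2)$ is the fraction of points of the algebra satisfying $\theta_\tm$.
\end{lemma}
\begin{proof}
Choose $a,c\in F$, $j\in J$ and $L,N\subseteq K$ uniformly and independently. Put $L_i=f_i(L)$ and $Y'=Y$. Define $Z$ so that $\chi_2$ holds, with $b=0$ in a path. For each register, give each of its holders a \emph{share}. The shares are chosen uniformly subject to summing to the register's value, with fresh randomness for each register.

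We now store all this in a model. The states are the members of $K$, the members of $K\times\{+,-\}$, a \emph{row} $(g,x)$ for each function symbol $g$ and each $x\subseteq K$, and a \emph{sink} for each register. The relation $R_\Box$ is universal, and $s$ is any member of $K$. The atom $e_+$ is true exactly on $K\times\{+\}$, the atom $e_g$ exactly on the rows $(g,x)$, and the atom of a register exactly at its sink. Regard a bit as the set $\emptyset$ or $\{s\}$. Each holder of a register has an edge to the register's sink from each member of its share. The program $\qq$ also has these fixed edges, for $k\in K$:
\begin{itemize}
\item from $k$ to $(g,x)$ when $k\in g(x)$;
\item from $(g,x)$ to $(k,+)$ when $k\in x$, and to $(k,-)$ when $k\notin x$;
\item from $(k,+)$ and $(k,-)$ to $k$.
\end{itemize}
There are no other edges. Every register has its intended value. If $\rho$ has extension $x\subseteq K$, then $(g,x)$ is the only state satisfying $e_g\land[\qq](e_+\otto\langle\qq\rangle\rho)$, so $g[\rho]$ has extension $g(x)$. Hence $\varphi$ holds at $s$, and $\chi_1\land\chi_2$ has the stated probability.

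It remains to check $\Sigma$. Programs outside the shape are constant, so we may delete them from each statement. Let $P_1\ind P_2$ be what is left of a statement, and assume that both sides are nonempty. Note that $X$ and $Y$ are independent, and that $L_{a(j)}$ is uniform given $a$ and $Y$.

In a path, no edge joins $P_1$ to $P_2$, so the statement follows from $\{\pp',\pp\}\ind\qq$ or from $\pp'\ind\{\rr,\qq\}$. Both hold by the facts just noted.

In a fork or a square, $Z$ is uniform given $Y$, because $(a,L_{a(j)})$ is. It is also uniform given $X$, because $(c,N)$ is uniform given $X$ and $j$. So $X$, $Y$ and $Z$ are pairwise independent. In a square the statement must be $\pp\ind\qq$ or $\rr\ind\qq'$, so it holds.

In a fork, $U'=P_1\cup P_2$ is a proper subset of $U$, because $U$ is tied. So one of the groups $U'\cap P$, $U'\cap Q$ and $U'\cap\{\rr\}$ lacks a holder of its item. The shares of that group, if there are any, are uniform and independent of the other two groups taken together. Those two groups are independent of each other, because their items are. So the three groups are mutually independent. The programs in $Q$ are mutually independent, because $Y$ is uniform. The programs in $U'\cap P$ are mutually independent unless $P\subseteq U'$. In that case $P$, being connected, lies within one side of the statement. Thus $P_1$ and $P_2$ are made up of mutually independent blocks, and the statement holds.\qed
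\end{proof}

\subsection{The Gap}

We first record a sampling estimate. Let $(h_\iota)_{\iota\in J}$ be vectors of norm at most $1$ in a real inner product space. For $\alpha\in F$ and $i\in I$, put
\[
\Delta_{\alpha,i}=\EE_\iota\big(d\cdot\mathbf{1}[\alpha(\iota)=i]-1\big)h_\iota .
\]
For uniform $\alpha$, the coefficients are independent, with mean $0$ and variance $d-1$. So
\begin{equation}\label{eq:var}
\EE_\alpha\|\Delta_{\alpha,i}\|^2\leq d/|J|\leq1/n^2 .
\end{equation}
Also, directly from the definition, any vectors $(u_i)_{i\in I}$ satisfy
\begin{equation}\label{eq:split}
\EE_\iota\langle u_{\alpha(\iota)},h_\iota\rangle=\langle\EE_iu_i,\EE_\iota h_\iota\rangle+\EE_i\langle u_i,\Delta_{\alpha,i}\rangle .
\end{equation}

\begin{lemma}\label{lem:gap}
If $\tm$ does not halt, $M$ is a $\Sigma$-model, and $M,s\vDash\varphi$, then $\mu(s,\chi_1\land\chi_2)\leq\eta$.
\end{lemma}
\begin{proof}
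All the random variables involved take finitely many values. By Lemma~\ref{lem:shapes}, $X$ is independent of $(Y,T)$. In a path, $a$ is independent of $(Y,Z)$. In a fork or a square, $Z$ is independent of $Y$. For a square this uses the premise that $Y=Y'$.

\emph{Fixing the algebra.} Say that a value of $X$ \emph{passes} in an algebra if it satisfies the description of $\chi_1$ there. Let $T_1,\dots,T_{n^2}$ be independent copies of $T$, independent also of $X$ and $T$. If a value of $X$ passes in $T$ with probability $p$, then it passes in $T$ and in none of the copies with probability $p(1-p)^{n^2}\leq1/n^2$. Since $X$ and $T$ are independent, we can therefore fix algebras $T_1,\dots,T_{n^2}$ such that
\begin{equation}\label{eq:list}
\mu(\chi_1\text{ holds and $X$ is not good})\leq1/n^2,
\end{equation}
where a value of $X$ is \emph{good} if it passes in one of them. For $x\subseteq C$, put
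\[
\psi_{\alpha,i}(x)=\sqrt{\mu(X\text{ is good and }L_i=x\mid a=\alpha)},\qquad\bar\psi_\alpha=\EE_i\psi_{\alpha,i}.
\]
Then $\|\psi_{\alpha,i}\|\leq1$. Fix $\alpha$, and let $\nu_r(x)$ be the probability, given $a=\alpha$, that $L=x$ and that $T_r$ is the first of the algebras in which $X$ passes. Then $\psi_{\alpha,i}^2=\sum_rf_i^{T_r}\nu_r$, so $\psi_{\alpha,i}\leq\sum_r(f_i^{T_r}\nu_r)^{1/2}$ pointwise. Since $\sum_r|\nu_r|\leq1$, Lemma~\ref{lem:amplify}(b) gives
\begin{equation}\label{eq:small}
\|\bar\psi_\alpha\|\leq\delta\sum_r\sqrt{|\nu_r|}\leq\delta n=1/n .
\end{equation}
Let $p_0$ be the probability that $X$ is good and $\chi_2$ holds. We show that $p_0\leq2/n$. With (\ref{eq:list}), this gives $\mu(s,\chi_1\land\chi_2)\leq3/n\leq\eta$. In each case we use the fact that the probability of a conjunction of two events is at most the geometric mean of their probabilities.

\emph{Paths.} Put $\zeta_\iota(x)=\sqrt{\mu(O=x\mid j=\iota)}$, so that $\|\zeta_\iota\|=1$. Condition on $a=\alpha$ and $j=\iota$. Since $X$ is independent of $j$, the event that $X$ is good and $L_{\alpha(\iota)}=x$ has probability $\psi_{\alpha,\alpha(\iota)}(x)^2$. Since $a$ is independent of $(j,O)$, the event $O=x$ has probability $\zeta_\iota(x)^2$. As $(a,j)$ is uniform, (\ref{eq:var}), (\ref{eq:split}) and (\ref{eq:small}) with $h_\iota=\zeta_\iota$ give
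\[
p_0\leq\EE_{\alpha,\iota}\langle\psi_{\alpha,\alpha(\iota)},\zeta_\iota\rangle\leq\EE_\alpha\|\bar\psi_\alpha\|+\EE_{\alpha,i}\|\Delta_{\alpha,i}\|\leq2/n .
\]

\emph{Forks and squares.} For $\beta\in F$ put $\zeta_\beta(x)=\sqrt{|F|\,\mu(Z=(\beta,x))}$, so that $\EE_\beta\|\zeta_\beta\|^2=1$. Condition on $Y=(\iota,\kappa,y)$. This changes neither the law of $X$ nor the law of $Z$. The event that $X$ is good, $a=\alpha$ and $L_{\alpha(\iota)}=x$ has probability $\psi_{\alpha,\alpha(\iota)}(x)^2/|F|$. On that event, $\chi_2$ requires $Z=(\alpha+\kappa,x+y)$, which has probability $\zeta_{\alpha+\kappa}(x+y)^2/|F|$. As $(j,c)$ is uniform,
\begin{equation}\label{eq:conv}
p_0\leq\EE_{\alpha,\iota,\kappa}\sum_y\mu(N=y\mid j=\iota,c=\kappa)\sum_x\psi_{\alpha,\alpha(\iota)}(x)\,\zeta_{\alpha+\kappa}(x+y).
\end{equation}

We know nothing about the law of the pad $N$, so we pass to a basis in which all translations are diagonal. The values of the set registers generate a finite subgroup of $(2^C,+)$. Its characters $\omega$ take the values $\pm1$, and once normalized they form an orthonormal basis. Write $u^\omega$ for the coefficient of a function $u$ at $\omega$, and put
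\[
h^\omega_{\iota,\kappa}=\sum_y\mu(N=y\mid j=\iota,c=\kappa)\,\omega(y)\in[-1,1].
\]
The right side of (\ref{eq:conv}) is $\sum_\omega\EE_{\alpha,\iota,\kappa}\,\psi^\omega_{\alpha,\alpha(\iota)}\,\zeta^\omega_{\alpha+\kappa}\,h^\omega_{\iota,\kappa}$. For each $\omega$ and $\kappa$, apply (\ref{eq:split}) to the scalars $h^\omega_{\iota,\kappa}$, and call the resulting errors $\Delta^\omega_{\alpha,i,\kappa}$. The summand at $\omega$ becomes
\[
\EE_{\alpha,\kappa}\big[\bar\psi^\omega_\alpha\,\zeta^\omega_{\alpha+\kappa}\cdot\EE_\iota h^\omega_{\iota,\kappa}\big]+\EE_{\alpha,i,\kappa}\big[\psi^\omega_{\alpha,i}\,\zeta^\omega_{\alpha+\kappa}\cdot\Delta^\omega_{\alpha,i,\kappa}\big].
\]
Apply Cauchy--Schwarz at the dot in each term. Since $\alpha$ and $\alpha+\kappa$ are independent and uniform, (\ref{eq:var}) bounds the summand by
\[
\Big(\sqrt{\EE_\alpha(\bar\psi^\omega_\alpha)^2}+\frac1n\sqrt{\EE_{\alpha,i}(\psi^\omega_{\alpha,i})^2}\Big)\sqrt{\EE_\beta(\zeta^\omega_\beta)^2}.
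\]
Finally, sum over $\omega$. Cauchy--Schwarz, Parseval's identity and (\ref{eq:small}) give
\[
p_0\leq\Big(\sqrt{\EE_\alpha\|\bar\psi_\alpha\|^2}+\frac1n\sqrt{\EE_{\alpha,i}\|\psi_{\alpha,i}\|^2}\Big)\sqrt{\EE_\beta\|\zeta_\beta\|^2}\leq\frac2n ,
\]
which completes the proof.\qed
\end{proof}

\begin{theorem}\label{thm:wild}
Let $\Sigma$ be wild and let $\eta\in(0,1)$ be rational. There is a conjunction $\varphi$ of formulas $\Pr(\gamma)\geq q$, satisfiable in a $\Sigma$-model, and a computable map from Turing machines $\tm$ to ground formulas $\gamma_\tm$, such that
\[
\lb_\Sigma(\gamma_\tm\mid\varphi)=0\ \text{ if $\tm$ halts},\qquad\lb_\Sigma(\gamma_\tm\mid\varphi)\geq1-\eta\ \text{ otherwise}.
\]
The only programs in $\varphi$ and $\gamma_\tm$ are atomic programs mentioned in $\Sigma$.
\end{theorem}
\begin{proof}
Applying Lemma~\ref{lem:models} to an algebra of identity functions shows that $\varphi$ is satisfiable. If $\tm$ halts, Lemmas~\ref{lem:amplify}(a) and~\ref{lem:models} give $\Sigma$-models of $\varphi$ in which $\gamma_\tm$ has arbitrarily small probability. If it does not, Lemma~\ref{lem:gap} applies.\qed
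\end{proof}

An algorithm that estimated best bounds with error at most $e<1/2$ would decide the halting problem once we took $\eta<1-2e$. So Theorems~\ref{thm:tame} and~\ref{thm:wild} establish the claim made in Section~2.

\section{Addressing the Finiteness Assumptions}

Throughout this section, $\Sigma$ is wild and $\eta$ and $\varphi$ are as in Theorem~\ref{thm:wild}. One might respond to that theorem by settling for an incomplete calculus that proves reasonably good bounds. There is none.

\begin{corollary}
Take any calculus that is sound for $\Sigma$-models and has a recursively enumerable set of theorems. There is a $\gamma$ with $\lb_\Sigma(\gamma\mid\varphi)\geq1-\eta$ such that the calculus proves $\varphi\to\Pr(\gamma)\geq q$ for no $q>0$.
\end{corollary}
\begin{proof}
The machines $\tm$ for which the calculus proves a positive bound for $\gamma_\tm$ form a recursively enumerable set. By soundness, none of them halts. So some nonhalting machine lies outside the set.\qed
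\end{proof}

One might instead restrict the models, as proposed in \cite{logan}. A bound on the number of states bounds the number of joint values that the programs of $\Sigma$ can take. So does confining the probabilities of all sets of valuations to a finite set. Either restriction can give Anne almost complete confidence where she is entitled to none, even if it is allowed to vary computably with her question.

\begin{corollary}
For every computable function $B$ from ground formulas to positive integers there is a $\gamma$ with $\lb_\Sigma(\gamma\mid\varphi)=0$ such that $\varphi\to\Pr(\gamma)\geq1-\eta$ holds throughout every $\Sigma$-model in which the programs of $\Sigma$ take at most $B(\gamma)$ joint values.
\end{corollary}
\begin{proof}
Given $\tm$, we can decide whether $\varphi\land\neg\Pr(\gamma_\tm)\geq1-\eta$ is satisfiable in such a model. Give each program $B(\gamma_\tm)$ fresh copies. Run through all choices of at most $B(\gamma_\tm)$ tuples of copies, and all tables of truth values for the relevant ground formulas at those tuples. Test each table for realizability, as in the proof of Theorem~\ref{thm:tame}. Then ask for weights on the tuples that satisfy $\Sigma$ and the required inequalities, which is a question about the real field. The answer is negative whenever $\tm$ does not halt. Since halting is undecidable, it is also negative for some $\tm$ that halts.\qed
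\end{proof}

Finally, there is the finiteness assumption built into PEDAL itself. Theorem~\ref{thm:tame} shows that it costs nothing for tame patterns. For wild ones it can account for nearly all of Anne's confidence.

\begin{theorem}\label{thm:cont}
Let $\Sigma$ be wild, with $\eta$ and $\varphi$ as in Theorem~\ref{thm:wild}. There is a ground formula $\gamma$ with $\lb_\Sigma(\gamma\mid\varphi)\geq1-\eta$ such that, at some state of a continuous $\Sigma$-model, $\varphi$ holds and $\gamma$ has probability $0$.
\end{theorem}
\begin{proof}
Take the machine $\tm$ and the algebra given by Lemma~\ref{lem:amplify}(c), and let $\gamma=\gamma_\tm$. Since $\tm$ does not halt, the best bound is at least $1-\eta$. Carry out the construction of Lemma~\ref{lem:models} with $K=\NN$, choosing subsets of $K$ by the fair-coin measure. A version of a program is its tuple of shares. The argument used only that the $f_i$ and the translations preserve the uniform measure. So the versions satisfy $\Sigma$, the premises hold at $s$, and $\chi_1\land\chi_2$ has probability $1$ there.

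It remains to check measurability. The state space $S$ is standard Borel, and only countably many states are not rows. Call a random set $E\subseteq S$ \emph{coded} if $E=\{t:(z,t)\in\mathcal{B}\}$ for a Borel set $\mathcal{B}\subseteq2^\NN\times S$ and a measurable random element $z$ of $2^\NN$. Coded sets include the extensions of the atoms and are closed under countable Boolean operations. Projections of Borel sets are universally measurable \cite[21.10]{kechris}. So if $E$ is coded, the truth value of $\Diamond E$ is measurable, as is that of $\langle\pp\rangle E$ at each state that is not a row. These countably many bits can be added to the code. At the rows, $\langle\pp\rangle E$ is a Borel function of the row and of $E\cap(K\times\{+,-\})$. So coded sets are closed under $\Diamond$ and the atomic diamonds. Since iteration is a countable union, the extension of every ground formula is coded, using only the versions of its own programs.\qed
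\end{proof}

The axioms and rules of \cite{logan}, including the infinitary rule, are sound for continuous models. By Theorem~\ref{thm:cont}, no extension of them that remains sound for continuous $\Sigma$-models derives a positive bound for this $\gamma$ from $\varphi$, whether or not the extension is finitary.

\section{Conclusion}

Let us return to Anne and her three programs. If she judges them mutually independent, then every question of the form `how confident should I be, given these credences?' has an answer that she can compute exactly. If she judges them only pairwise independent, then there is a fixed, consistent list of credences relative to which no algorithm can sort the specifications that warrant no confidence from those that warrant 99\%. Every other finite set of unconditional independence judgments behaves like one of these two, and she can tell which by inspecting its tied sets.

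These are worst-case results. The formulas $\gamma_\tm$ are artificial, and the list of premises grows as $\eta$ shrinks, so useful fragments of the language may behave better. I have also left two questions open. One is how to classify patterns that contain conditional independence statements. The other is whether, for a wild pattern, best bounds taken over continuous models are just as hard to approximate.

\end{document}
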